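# The Order of Convergence of Continuous Chebyshev Algorithms for Almost Every Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic convergence of exchange methods is usually proven by assuming that the error curve is smooth and nondegenerate at its extrema. We ask what happens for almost every function when this assumption is dropped. Consider approximation on an interval by polynomials of degree less than $n$. For every continuous $f$, the Remez multi-exchange method converges quadratically for $f+sx^n+tx^{n+1}$, for almost all $(s,t)$. For $f+tx^n$ the order is at least $3/2$ for almost all $t$, and $3/2$ cannot be improved when $n\ge3$. Roughness accelerates the method. For a prevalent $f\in C^\alpha$ it terminates if $\alpha<1$, and it has every order below $\alpha/(\alpha-1)$ if $1<\alpha<2$. This exponent is shown to be exact for odd $n\ge 3$ and $f$ near $x^n$. Quadratic convergence for almost every polynomial perturbation of degree at most $n+1$ also holds for the nonlinear algorithm of Jing and Fam, whenever it converges to an interior point satisfying a Haar-type condition.

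**1. Introduction.** Let $f$ be continuous on $\Delta=[a,b]$. We are concerned with minimizing $e(A)=\max_{x\in\Delta}E(A,x)$ over a convex polytope $\Omega\subset R^n$, where $E(A,x)=|F(A,x)-f(x)|$ and $F$ is analytic in a neighborhood of $\Omega\times\Delta$. By the *polynomial case* we mean that $A$ is unconstrained and $F(A,\cdot)$ runs through the space $\Pi$ of polynomials of degree less than $n$.

In the polynomial case the Remez multi-exchange method converges at least linearly for every continuous $f$ [2]. Veidinger [12] proved quadratic convergence under smoothness and nondegeneracy assumptions at the extremal points; see also [10]. Hypotheses of the same kind are used for unisolvent families in [8] and for semi-infinite programs in [11]. Cromme [3] obtained quadratic convergence from strong uniqueness, but for methods that solve a linearized problem on all of $\Delta$. For linear $F$ that subproblem is the original problem.

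Jing and Fam [9] linearize only at the local maxima of the error. They prove quadratic convergence at *regular* points, where each of the $n+1$ peaks is either analytic and nondegenerate or immobile under perturbation, and they remark that regularity is the usual situation. Their proof identifies the iteration with Newton's method applied to the heights of the peaks as functions of $A$. But these heights are convex in $A$, up to a smooth term, however rough $f$ may be. This suggests asking whether smoothness of $f$ has anything to do with the usual order of convergence. We have not found this question in the literature.

Our answer is that no smoothness is needed. Perturbing an arbitrary continuous $f$ by almost any polynomial of degree at most $n+1$ makes all the peaks fall off at least quadratically, and this suffices for quadratic convergence. In the nonlinear case the statement concerns limit points that are semiregular in the sense of Definition 1. In the polynomial case only two coefficients matter, and one is not enough: for $n\ge3$ the best order guaranteed for almost every $t$ in the family $f+tx^n$ is exactly $3/2$. In the Hölder classes $C^\alpha$ with $\alpha<2$, the polynomial iteration is usually faster than quadratic.

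Several ideas are borrowed. Deducing generic nondegeneracy from almost everywhere differentiability of a value function is standard in optimization; see [4]. Random series were used by Bochi and Zhang [1] to show that maximizing measures are locked under perturbation, and the immobility of the maximum of Brownian motion under small tilts is reflected in Groeneboom's description of its concave majorant [6]. Theorem 1 below is an elementary adaptation of the arguments in [12] and [9]. The contribution of this paper lies in Theorems 2–6.

Section 2 describes the two algorithms. The convergence theorems are proven in Section 3. Their meaning in the Hölder classes, and the exact order there, are discussed in Section 4. The example with order $3/2$ is constructed in Section 5.

**2. The Algorithms.** We write $\|\cdot\|$ for the maximum norm of vectors and functions, $(\cdot,\cdot)$ for the inner product, and $\nabla$ for the gradient with respect to $A$. The letters $c,C$ denote positive constants. A *reference* is a set $X=\{x_0<\dots<x_n\}\subset\Delta$. Given $A^*$ with $e^*=e(A^*)>0$, put
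$$r=f-F(A^*,\cdot),\qquad D(x)=e^*-|r(x)|,\qquad M=\{x: D(x)=0\}.$$

*Definition* 1. A reference $X\subset M$ is *basic* if $0$ is interior to the convex hull of the vectors $\sigma_i\nabla F(A^*,x_i)$, where $\sigma_i=\operatorname{sgn}r(x_i)$. An interior point $A^*$ of $\Omega$ is *semiregular* if every point of $M$ belongs to a basic reference.

Interior regular points in the sense of [9] are semiregular. In the polynomial case the basic references are the alternating ones. By the alternation theorem and a single exchange, the best approximation $p^*$ to any $f\notin\Pi$ is semiregular. The same holds at any interior local minimax point where the functions $\partial F/\partial a_j$ form a Haar system.

*Definition* 2. Let $m\ge1$. A point $x^*\in M$ is of *type* $m$ if $D(x)\ge c|x-x^*|^m$ for all $x\in\Delta$ near $x^*$. We say that $A^*$ is of type $m$ if every point of $M$ is. In that case $M$ is finite.

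*Algorithm* 1 (multi-exchange, polynomial case). Start from a reference for which Step 1 gives $h_0>0$.

*Step* 1. On the current reference solve $\sigma_i(f-p_k)(x_i)=h_k$ for $p_k\in\Pi$ and $h_k>0$, with alternating signs $\sigma_i$. Stop if $\|f-p_k\|=h_k$.

*Step* 2. Choose a new reference $y_0<\dots<y_n$ on which $f-p_k$ alternates in sign and has modulus at least $h_k$, and which contains a maximum point of $|f-p_k|$. Each $y_i$ is to maximize $|f-p_k|$ on its *lobe*, the largest interval about $y_i$ on which the sign is constant.

It is classical that $h_k$ increases to $e^*$ and $p_k\to p^*$ [2], [10].

*Algorithm* 2 (Jing and Fam). Fix $0<\beta_1\le\beta_2\le1-\beta_1$ and $0<\gamma_1<1<\gamma_2$, and start from $A_0\in\Omega$ and $d_0>0$.

*Step* 1. Choose a working set $X_k\subset\Delta$ and form the convex function
$$\bar E_k(Z)=\sup_{x\in X_k}\,[E(A_k,x)+(\nabla E(A_k,x),Z-A_k)],$$
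where $\nabla E=\operatorname{sgn}(F-f)\nabla F$.

*Step* 2. Let $\bar A_k$ minimize $\bar E_k$ subject to $Z\in\Omega$ and $\|Z-A_k\|\le d_k$. Put $\bar e_k=\bar E_k(\bar A_k)$, and stop if $\bar e_k=e(A_k)$.

*Step* 3. Take $A_{k+1}=\bar A_k$ if $e(A_k)-e(\bar A_k)\ge\beta_1(e(A_k)-\bar e_k)$. Otherwise backtrack toward $A_k$ as in [9].

*Step* 4. Put $d_{k+1}=\gamma_2\|\bar A_k-A_k\|$ if $|e(\bar A_k)-\bar e_k|\le\beta_2(e(A_k)-\bar e_k)$, and $d_{k+1}=\gamma_1\|\bar A_k-A_k\|$ otherwise.

In [9] the working set consists of all local maximum points. For rough $f$ there may be infinitely many, so we require only the following when $A_k\to A^*$ and $M$ is finite. Each $x^*\in M$ has a fixed compact neighborhood $N(x^*)$, containing no other point of $M$, such that for large $k$ the set $X_k$ contains a maximum point of $E(A_k,\cdot)$ on $N(x^*)$. The choice in [9] has this property. So does the finite set formed by one maximum point from each closed cell of a sufficiently fine fixed grid.

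Let $\varepsilon_k$ denote $\|p_k-p^*\|$ or $\|A_k-A^*\|$. A convergent sequence has *order* $q$ if $\varepsilon_{k+1}\le C\varepsilon_k^q$ for all large $k$. A sequence that terminates at the solution has every order.

**3. The Convergence Theorems.** We first convert the type of the peaks into an order of convergence.

LEMMA 1. *Let $x^*\in M$ be of type $m$. Let $A$ and $y$ be sufficiently close to $A^*$ and $x^*$, and suppose that $E(A,y)\ge E(A,x^*)$. Then $D(y)\le C\|A-A^*\|^{m/(m-1)}$ if $m>1$, and $y=x^*$ if $m=1$.*

*Proof.* The function $\delta=F(A,\cdot)-F(A^*,\cdot)$ has Lipschitz constant at most $C\|A-A^*\|$. With $\sigma=\operatorname{sgn}r(x^*)$, the hypothesis gives
$$c|y-x^*|^m\le D(y)\le\sigma(\delta(x^*)-\delta(y))\le C\|A-A^*\|\,|y-x^*|.$$
Both assertions follow. □

THEOREM 1. *Suppose that either algorithm converges to a semiregular point of type $m$. If $F$ is linear in $A$, it has order $m/(m-1)$ when $m>1$ and terminates when $m=1$. For general $F$, Algorithm 2 has order $2$ when $m\le2$ and order $m/(m-1)$ when $m>2$.*

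*Proof.* Consider Algorithm 1 and write $\delta_k=p_k-p^*$. The new points satisfy $D(y_i)\le e^*-h_k+\varepsilon_k\to0$. For large $k$, therefore, each $y_i$ is close to a point $x_i^*\in M$ lying in the same lobe, and Lemma 1 applies. The equations of the next Step 1 can be written as
$$\sigma_i\delta_{k+1}(y_i)+(h_{k+1}-e^*)=-D(y_i),\qquad i=0,\dots,n.\tag{1}$$
The $x_i^*$ form one of finitely many alternating references, so this system has a uniformly bounded inverse. Thus $\varepsilon_{k+1}\le C\max_iD(y_i)$, which proves the assertion.

Now consider Algorithm 2. Take $k$ large and omit it from the notation. Let $y(x^*)\in X_k$ be the maximum point on $N(x^*)$; it tends to $x^*$ as $k\to\infty$. In particular $\bar E(A)=e(A)$. Put $\eta=\max_{x^*\in M}D(y(x^*))$, with $\varepsilon^2$ added if $F$ is nonlinear. By Lemma 1, $\eta=o(\varepsilon)$, and it suffices to show that eventually $\varepsilon_{k+1}\le C\eta_k$.

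Taylor's formula gives
$$\bar E(Z)\le e(Z)+C\|Z-A\|^2,\tag{2}$$
where the last term is absent for linear $F$. Next, keep in $\bar E$ only the points $y(x_i^*)$ belonging to one basic reference. The convex hull of their gradients contains a fixed ball about $0$, and their affine functions have values at least $e^*-C\eta$ at $A^*$. Hence
$$\bar E(Z)\ge e^*+c\|Z-A^*\|-C\eta.\tag{3}$$
This shows that the algorithm stops if $A=A^*$, so assume $\varepsilon>0$.

By (2) and (3), $\bar E(A)-\bar E(A^*)\ge c\varepsilon$, and convexity gives $e(A)-\bar e\ge c\min(d,\varepsilon)$. Since $\bar e\le e(A)\le e^*+C\varepsilon$, (3) also gives $\|\bar A-A\|\le C\min(d,\varepsilon)$. Thus
$$e(A)-\bar e\ge c\|\bar A-A\|.\tag{4}$$
The maximum $e(\bar A)$ is attained at a point $z$ close to some $x^*\in M$. With $y=y(x^*)$ we have $E(A,z)\le E(A,y)$ and $\nabla E(A,z)-\nabla E(A,y)=o(1)$. Therefore $e(\bar A)\le\bar e+o(\|\bar A-A\|)$. Together with (2) and (4), this yields $|e(\bar A)-\bar e|=o(e(A)-\bar e)$. Consequently, for all large $k$,
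$$A_{k+1}=\bar A_k,\qquad d_{k+1}=\gamma_2\|A_{k+1}-A_k\|.$$

Call step $k$ *good* if $\bar E_k(\bar A_k)\le\bar E_k(A^*)$. This is the case whenever $d_k\ge\varepsilon_k$. By (2) and (3), a good step gives $\varepsilon_{k+1}\le C\eta_k$. Then $d_{k+1}\ge\varepsilon_k-\varepsilon_{k+1}\ge\varepsilon_{k+1}$, so the next step is good too. A step that is not good must have $\|\bar A_k-A_k\|=d_k$, for otherwise $\bar A_k$ is an unconstrained minimizer of $\bar E_k$. It thus has $d_k<\varepsilon_k$ and $d_{k+1}=\gamma_2d_k$. Since $\varepsilon_k\to0$, this cannot persist. □

To find the usual type of the peaks, we relate $D$ to second differences of certain functionals. Write
$$S_V(f;g)=V(f+g)+V(f-g)-2V(f).$$

LEMMA 2. *There is a countable family $\mathcal V$ of Lipschitz functionals on $C(\Delta)$, depending only on $F$, with the following properties.*

(a) *For each $V\in\mathcal V$ there is a constant $C$ such that, for every $f$, the function $g\mapsto V(f+g)+C|g|^2$ is convex on any finite-dimensional subspace equipped with a Euclidean norm $|\cdot|\ge\|\cdot\|$.*

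(b) *Let $A^*$ be semiregular for $f$, let $X^*$ be a basic reference, and let $x^*\in X^*$. Then there are $V\in\mathcal V$ and a function $\rho(x)$, tending to $0$ as $x\to x^*$, such that for all $x$ near $x^*$ and all $g\in C(\Delta)$,*
$$D(x)\ge c|g(x)-g(x^*)|-\rho(x)\max_{X^*}|g|-C\|g\|^2-S_V(f;g).\tag{5}$$

*Proof.* For each choice of signs $\sigma_i$, consider the open set of $(X,A,h)$ for which $0$ is interior to the convex hull of the $\sigma_i\nabla F(A,x_i)$. On this set there are $\lambda_i>0$ with $\sum\lambda_i=1$ and $\sum\lambda_i\sigma_i\nabla F(A,x_i)=0$. Consider the map
$$(X,A,h)\mapsto(X,y),\qquad y_i=F(A,x_i)+\sigma_ih.$$
For fixed $X$ we have $dh=\sum\lambda_i\sigma_i\,dy_i$, and $dy$ then determines $dA$ because the gradients span $R^n$. So the map is a local diffeomorphism, and its local inverses satisfy $\sigma_i\,\partial h/\partial y_i=\lambda_i$.

Cover the open set by countably many open sets $O$ on which the map is one-to-one. For each closed box $K\times Y$ with rational vertices in the image of $O$, choose a compactly supported $C^2$ function $H(X,y)$ that equals $h(X,y)$ near the box. If $K$ meets $\Delta^{n+1}$, put
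$$V(f)=\max\{H(X,f(X)):X\in K\cap\Delta^{n+1}\},$$
where $f(X)=(f(x_0),\dots,f(x_n))$. These functionals form $\mathcal V$. They are Lipschitz and satisfy (a), because the first and second derivatives of each $H$ are bounded.

For (b), choose $O\ni(X^*,A^*,e^*)$ and a box with $(X^*,f(X^*))$ in its interior. Put $\hat y_i=F(A^*,x_i)+\sigma_ie^*$. Shrink $K$ so that, for $X\in K\cap\Delta^{n+1}$, we have $(X,A^*,e^*)\in O$, both $\hat y$ and $f(X)$ lie in $Y$, and $\operatorname{sgn}r(x_i)=\sigma_i$. Then $H(X,\hat y)=e^*$ and $f(x_i)=\hat y_i-\sigma_iD(x_i)$. The mean value theorem gives
$$e^*-\sum_iD(x_i)\le H(X,f(X))\le e^*.$$
In particular $V(f)=e^*$.

Let $X$ be $X^*$ with $x^*=x_i^*$ replaced by $x$. Put $H_j(x)=(\partial H/\partial y_j)(X,f(X))$ and $\mu_x(g)=\sum_jH_j(x)g(x_j)$. By Taylor's formula,
$$V(f\pm g)\ge e^*-D(x)\pm\mu_x(g)-C\|g\|^2 .$$
Add this to the same inequality with $x=x^*$ and the opposite sign. We obtain
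$$S_V(f;g)\ge|\mu_x(g)-\mu_{x^*}(g)|-D(x)-C\|g\|^2.$$
Finally,
$$\mu_x(g)-\mu_{x^*}(g)=H_i(x)(g(x)-g(x^*))+\sum_j(H_j(x)-H_j(x^*))g(x_j^*).$$
The $H_j$ are continuous and $H_i(x^*)\ne0$, so (5) follows. □

THEOREM 2. *Let $f\in C(\Delta)$. For almost every polynomial $w$ of degree at most $n+1$, every semiregular point for $f+w$ is of type $2$.*

*Proof.* By Alexandrov's theorem, a convex function on a finite-dimensional space has a second order Taylor expansion almost everywhere [5, §6.4]. In view of Lemma 2(a), almost every $w$ has the following property: for each $V\in\mathcal V$, we have $S_V(f+w;g)=O(\|g\|^2)$ as $g\to0$ through polynomials of degree at most $n+1$.

Fix such a $w$, a semiregular point for $f+w$, and $x^*\in M$. Choose a basic reference $X^*\ni x^*$ and let $\omega(x)=\prod_j(x-x_j^*)$. Since $\omega$ vanishes on $X^*$, (5) with $g=\tau\omega$ gives
$$D(x)\ge c\tau|\omega(x)|-C\tau^2$$
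for small $\tau\ge0$. Taking $\tau=c|\omega(x)|/2C$, we get $D(x)\ge c^2\omega(x)^2/4C$. As $x^*$ is a simple zero of $\omega$, it is of type 2. □

COROLLARY 1. *Let $f\in C(\Delta)$. For almost every $w$ as above, Algorithm 2 applied to $f+w$ converges quadratically whenever it converges to a semiregular point. For almost every $(s,t)$, Algorithm 1 applied to $f+sx^n+tx^{n+1}$ converges quadratically from every admissible initial reference.*

This follows from Theorems 1 and 2. For the second assertion use Fubini's theorem, noting that the addition of an element of $\Pi$ does not change $r$.

THEOREM 3. *Let $\alpha\ge0$, $f\in C(\Delta)$, and*
$$w(x)=\sum_{k\ge1}k^{-2}2^{-k\alpha}(\xi_k\cos2^kx+\xi_k'\sin2^kx),\tag{6}$$
*where the $\xi_k,\xi_k'$ are independent and uniformly distributed on $[-1,1]$. With probability one, every semiregular point for $f+w$ is of type $m$ for all $m\ge1$ with $m>\alpha$.*

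*Proof.* Put $a_k=k^{-2}2^{-k\alpha}$, $\tau_k=k^{-2}$ and $b_k=a_k\tau_k$. Fix $V\in\mathcal V$, let $\chi$ be $\cos2^kx$ or $\sin2^kx$, and let $\xi$ be the corresponding random coefficient. With the other coefficients fixed,
$$v(\xi)=V(f+w)+Ca_k^2\xi^2$$
is convex, and its slopes on $[-2,2]$ are $O(a_k)$. Its second difference with step $\tau_k$ is nonnegative and majorizes $S_V(f+w;b_k\chi)$. The integral of that second difference over $[-1,1]$ is at most $\tau_k^2$ times the variation of $v'$ on $[-2,2]$. Hence the positive part of $S_V(f+w;b_k\chi)/b_k$ has expectation $O(\tau_k)$. Since $\sum\tau_k<\infty$, with probability one
$$S_V(f+w;b_k\chi)\le o(b_k)\qquad(k\to\infty)\tag{7}$$
for both choices of $\chi$ and all $V\in\mathcal V$.

Let $x^*$ be an extremal point of a semiregular point for $f+w$. For $x\neq x^*$ near $x^*$, choose $k$ with $1\le2^k|x-x^*|<2$. Then $|e^{i2^kx}-e^{i2^kx^*}|\ge2\sin\frac12$, so one of the two functions $\chi$ satisfies $|\chi(x)-\chi(x^*)|\ge\frac12$. Now (5), with $g=b_k\chi$, and (7) give $D(x)\ge(c/2-o(1))b_k$. Thus
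$$D(x)\ge c\,|x-x^*|^\alpha\log^{-4}(1/|x-x^*|)$$
near $x^*$, which proves the theorem. □

The polynomial $\omega$ in the proof of Theorem 2 has degree $n+1$. If only the coefficient of $x^n$ is varied, a different argument is needed, and the conclusion is weaker. For a reference $X$ with alternating signs $\sigma_j$, let $\psi_X$ be the monic polynomial of degree $n$ for which all the $\sigma_j\psi_X(x_j)$ have a common value $\kappa_X$. This value is nonzero, and $\psi_X$ has $n$ simple real zeros.

THEOREM 4. *In the polynomial case let $f\in C(\Delta)$. For almost every $t$, the best approximation to $f+tx^n$ is of type $3$, so that Algorithm 1 has order $3/2$. Moreover, for almost every $t$ the polynomial $\psi_t=\psi_X$ is the same for all basic references $X$, and each extremal point at which $\psi_t'\neq0$ is of type $2$.*

*Proof.* Let $r_t$ be the error of best approximation to $f+tx^n$. The function $e_t=\|r_t\|$ is convex and Lipschitz in $t$, and it vanishes at most once. Consider a value $t$ at which it is positive and has a second order expansion.

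Let $X$ be a basic reference. Choose $\lambda_j>0$ with sum $1$ such that $\sum\lambda_j\sigma_jp(x_j)=0$ for all $p\in\Pi$. For any $t'$, the polynomial $\delta=r_{t'}-r_t-(t'-t)\psi_X$ lies in $\Pi$, and
$$\sigma_j\delta(x_j)\le e_{t'}-e_t-(t'-t)\kappa_X.$$
Averaging with the weights $\lambda_j$ shows that $\kappa_X$ is a subgradient of $e_t$, hence its derivative. The right side is therefore $O((t'-t)^2)$. Since the weighted average of the left sides is zero, $\|\delta\|=O((t'-t)^2)$. In particular $\psi_X=dr_t/dt$ does not depend on $X$.

Let $x^*$ be an extremal point with sign $\sigma$. Put $G_t=e_t-\sigma r_t\ge0$ and $P_t=\kappa_X-\sigma\psi_t$. Then $G_t=D$ near $x^*$, and $P_t(x^*)=0$ because $x^*$ belongs to a basic reference. We have shown that
$$G_{t'}-G_t=(t'-t)P_t+O((t'-t)^2).\tag{8}$$
The remainder belongs to $\Pi$, so its derivatives obey the same bound. From $G_{t'}\ge0$, on choosing $t'-t$ to be a small negative multiple of $P_t(x)$, we get $G_t(x)\ge cP_t(x)^2$. Thus $x^*$ is of type 2 if $\psi_t'(x^*)\ne0$.

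Suppose that $\psi_t'(x^*)=0$. Since all zeros of $\psi_t$ are real, $(\psi_t'/\psi_t)'<0$ at $x^*$, and so $P_t''(x^*)\ne0$. For an integer $N$, a sign $\sigma$ and a closed interval $I$ with rational endpoints, let $T$ be the set of $t$ with these properties:

- the remainder in (8) has norm at most $N(t'-t)^2$ for all $t'$;
- $|P_t''|\ge1/N$ on $I$;
- the interior of $I$ contains an extremal point $x^*(t)$ of sign $\sigma$ with $P_t'(x^*(t))=0$.

These countably many sets account for all remaining extremal points. Almost every point of $T$ is a point of outer density of $T$. It suffices to show that $x^*(t)$ is of type 3 at such a point $t$.

For small $h>0$ there is $t'\in T$ with $h/2\le|t-t'|\le h$ and $(t-t')P_t''>0$ on $I$. Applying (8) at both $t$ and $t'$ gives $\|P_t-P_{t'}\|=O(h)$. Hence $x'=x^*(t')$ satisfies $P_t'(x')=O(h)$ and $|x'-x^*(t)|\le Ch$. By (8), the polynomial $Q=G_t-G_{t'}$ satisfies
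$$Q(x')=G_t(x')\ge0,\qquad Q'(x')=O(h^2),\qquad Q''\ge ch\ \text{ on }I.$$
Therefore, for $x\in I\cap\Delta$,
$$G_t(x)\ge Q(x)\ge\tfrac12ch|x-x'|^2-Ch^2|x-x'|.$$
Put $u=|x-x^*(t)|$ and take $h=\theta u$, with a small fixed $\theta>0$. Then $u/2\le|x-x'|\le2u$, and $G_t(x)\ge(c\theta/8-2C\theta^2)u^3$. The coefficient is positive for small $\theta$. □

**4. Discussion.** Let $C^\alpha$ be the usual space $C^\alpha(\Delta)$ if $\alpha\ge0$ is an integer, and the Hölder space otherwise. Following [7], a property is *prevalent* in $C^\alpha$ if it holds on a Borel set every translate of which has measure one for some fixed, compactly supported probability measure. The intersection of countably many prevalent sets is prevalent.

The series (6) converges in $C^\alpha$, uniformly in its coefficients, so its distribution has compact support. The conditions on $S_V$ used in Theorems 2 and 3 define Borel sets, since $\mathcal V$ is a countable family of continuous functionals. Combining these theorems with Theorem 1, we obtain the following.

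COROLLARY 2. *For each $\alpha\ge0$ and a prevalent $f\in C^\alpha$, Algorithm 1 converges at least quadratically from every admissible initial reference. Furthermore:*

(1) *if $\alpha<1$, it finds $p^*$ exactly in finitely many steps;*

(2) *if $\alpha=1$, it has every finite order;*

(3) *if $1<\alpha<2$, it has every order $q<\alpha/(\alpha-1)$.*

To show that the exponent in (3) is the right one, we use the condition
$$\text{every basic reference contains }a\text{ and }b,\quad\text{and}\quad r'(a)\,r'(b)\ne0.\tag{9}$$
It holds for $f=x^n$, whose error is a Chebyshev polynomial. It persists in a $C^1$-neighborhood of $x^n$, because $p^*$ depends continuously on $f$ and $r$ remains strictly monotone near the endpoints.

THEOREM 5. *In the polynomial case let $n\ge3$ be odd and $1<\alpha\le2$. Suppose that $f\in C^\alpha$ satisfies (9) and that $p^*$ is of type $m$ for all $m>\alpha$, as it is for a prevalent $f$. Then every nonterminating sequence generated by Algorithm 1 satisfies*
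$$\lim_{k\to\infty}\frac{\log\varepsilon_{k+1}}{\log\varepsilon_k}=\frac{\alpha}{\alpha-1}.$$
*The sequence does not terminate if $p_0\ne p^*$ and the initial reference contains $a$ and $b$ and is sufficiently close to a basic one.*

*Proof.* Theorem 1 gives $\varepsilon_{k+1}\le C\varepsilon_k^{m/(m-1)}$ for every $m>\alpha$. We prove a matching lower bound.

By (9) the endpoints are of type 1. By Lemma 1 they belong to the reference for all large $k$. Since $n$ is odd, (1) then gives $\delta_k(a)=-\delta_k(b)$, so that $\varepsilon_k\le C\|\delta_k'\|$. The polynomial $\delta_k'$ has degree at most $n-2$, and the $n-1$ interior points of the next reference are uniformly separated. Hence one of them satisfies $|\delta_k'(y_i)|\ge c\varepsilon_k$.

At this point $r'(y_i)=\delta_k'(y_i)$, whereas $r'(x_i^*)=0$ at the neighboring extremal point. It follows that $c\varepsilon_k\le C|y_i-x_i^*|^{\alpha-1}$, and so $D(y_i)\ge c\varepsilon_k^{m/(\alpha-1)}$. Subtracting the equations (1) for $a$ and for $y_i$, and using $D(a)=0$, we find
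$$2\varepsilon_{k+1}\ge D(y_i)\ge c\varepsilon_k^{m/(\alpha-1)}.$$
Letting $m\downarrow\alpha$ gives the limit. Under the stated conditions on the initial reference, these estimates apply from $k=0$ on, and no $\varepsilon_k$ vanishes. □

We have not proven the corresponding lower bound for even $n$, where $\delta_k$ may be nearly constant. Note also that all our results concern the number of iterations in exact arithmetic. They say nothing about the cost of locating the maxima of a rough error curve, and the constants depend on $f$.

**5. An Example.** We finally show that Theorem 4 is sharp. In particular, the term $tx^{n+1}$ cannot be omitted from Corollary 1.

THEOREM 6. *For every $n\ge3$ there are a Lipschitz function $f$ and a set of values $t$ of positive measure with the following property. For each such $t$, and for a nonempty open set of initial references, Algorithm 1 applied to $f+tx^n$ does not terminate and satisfies $\log\varepsilon_{k+1}/\log\varepsilon_k\to3/2$.*

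*Proof.* We may take $\Delta=[-2,2]$. We prescribe the motion of the optimal reference as $t$ varies, and then construct $f$ as an envelope. The point $x_1$ will be a critical point of $\psi_t$ for a set of $t$ of positive measure, but will move in the gaps of that set.

(a) *The references.* Let $x_j^0=-\cos(j\pi/n)$ and $\sigma_j=(-1)^{n-j}$, so that $\psi_{X^0}=2^{1-n}T_n$. Choose short disjoint closed intervals $I_j$ centered at the $x_j^0$, and a constant $C_0\ge1$, such that for all $X$ near $X^0$ the polynomials $P^j=\kappa_X-\sigma_j\psi_X$ have these properties: $P^0$ is strictly increasing on $I_0$, $P^n$ is strictly decreasing on $I_n$, and $0<(P^1)''\le2C_0$ on $I_1$.

Put $B(X)=\sigma_1\psi_X'(x_1)$, and let $l_j$ be the Lagrange polynomials of degree $n$ for $X$. Differentiating the equations that define $\psi_X$, we see that $\partial\psi_X/\partial x_j$ is a multiple of $\psi_X$ minus $\psi_X'(x_j)l_j$. At $X^0$, therefore, $B=0$ and
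$$\partial B/\partial x_j=-\sigma_1\psi_X'(x_j)\,l_j'(x_1)>0,\qquad j=0,n.$$
The sign is positive because $l_j'(x_1)$ has the sign of $\sigma_1\sigma_j(x_1-x_j)$, while $\sigma_j\psi_X'(x_j)$ has that of $x_j-x_1$. Keeping $x_j=x_j^0$ for $2\le j\le n-1$, we can thus solve $B(X)=\beta$ locally as $x_n=\Phi(x_0,x_1,\beta)$, with $\partial\Phi/\partial x_0<0$.

Let $k_0$ be large and $t_0=2^{-k_0}$. For $k\ge k_0$, let $U_k$ be the union of the *gaps*
$$[\,i2^{-k},(i+k^{-2})2^{-k}),\qquad 0\le i<2^{k-k_0}.$$
On $[0,t_0]$ define
$$\rho_k=k^{-4}\,1_{U_k},\qquad z(t)=\int_0^t\sum_k\rho_k,\qquad\beta(t)=\sum_kk^22^{-k}\rho_k(t).$$
The integral of $\rho_k$ over one gap of $U_k$ is $k^{-6}2^{-k}$. The function $z$ is strictly increasing, with $z'\le1$. Both $\beta$ and its total variation are $O(t_0)$. Let $v(t)$ be $z(t)$ plus the variation of $\beta$ on $[0,t]$, and put
$$x_0(t)=-1-Kv(t),\qquad x_1(t)=x_1^0+z(t),\qquad x_n(t)=\Phi(x_0(t),x_1(t),\beta(t)).$$
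For a large constant $K$, independent of $k_0$, the function $x_n(t)$ is nondecreasing. The resulting references $X(t)$ stay within $O(t_0)$ of $X^0$, and $B(X(t))=\beta(t)$. We write $\psi_t,\kappa_t,P_t^j$ for the associated quantities.

(b) *An inequality.* We claim that, for all $j$ and all $s,t\in[0,t_0]$,
$$\int_s^tP_\tau^j(x_j(s))\,d\tau\ge0.\tag{10}$$
Recall that $P_\tau^j(x_j(\tau))=0$. For $2\le j\le n-1$ the integrand vanishes. For $j=0,n$ it has the sign of $\tau-s$ or vanishes, by the monotonicity of $P^j_\tau$ and $x_j(\cdot)$. For $j=1$, Taylor's formula gives
$$P_\tau^1(x_1(s))=\beta(\tau)(z(\tau)-z(s))+\theta\,(z(\tau)-z(s))^2,\qquad0\le\theta\le C_0.\tag{11}$$
This settles the case $t\ge s$.

For $t<s$ put $y(\tau)=z(s)-z(\tau)$. We need $\int_t^s(\beta y-C_0y^2)\,d\tau\ge0$. Integration by parts gives $\int_t^sy^2=2\int_t^s(\tau-t)yz'$. Since $y$ decreases to $0$, it suffices to prove, whenever $0<h\le t_0-t$, that
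$$\int_t^{t+h}[\beta-2C_0(\tau-t)z']\,d\tau=\sum_k\int_t^{t+h}\rho_k\,[k^22^{-k}-2C_0(\tau-t)]\,d\tau\ge0.$$
Choose $\nu>k_0$ with $2^{1-\nu}\le h<2^{2-\nu}$. For $k\le\nu$ and large $k_0$, the last bracket is at least $k^22^{-k}/2$. The interval of integration contains a whole gap of $U_\nu$, so the terms with $k\le\nu$ contribute at least $h^2\nu^{-4}/32$. For $k>\nu$ the integral of $\rho_k$ is at most $2hk^{-6}$. These terms therefore contribute at least
$$-4C_0h^2\sum_{k>\nu}k^{-6}\ge-C_0h^2\nu^{-5}.$$
The total is nonnegative if $k_0\ge32C_0$, and (10) is proven.

(c) *The function.* Put $e_t=1+\int_0^t\kappa_\tau\,d\tau$ and $\Psi_t=\int_0^t\psi_\tau\,d\tau$, so that $\Psi_t-tx^n\in\Pi$. Let $R_j$ be the range of $x_j(\cdot)$. On $I_j$ define $f$ by
$$\sigma_jf(x)=\min_{0\le s\le t_0}[e_s-\sigma_j\Psi_s(x)]-\operatorname{dist}(x,R_j).$$
Extend $f$ linearly between the $I_j$ and by constants beyond them. Then $f$ is Lipschitz. On $I_j$,
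$$G_t^j(x):=e_t-\sigma_j(f+\Psi_t)(x)=\max_s\int_s^tP_\tau^j(x)\,d\tau+\operatorname{dist}(x,R_j)\ge0,$$
and $G_t^j(x_j(t))=0$ by (10).

For small $t_0$, $\sigma_j(f+\Psi_t)$ is positive on $I_j$. Outside the $I_j$ we have $|f|\le1-c$, with $c$ independent of $t_0$, while $\Psi_t$ and $e_t-1$ are $O(t_0)$. Thus $f+\Psi_t$ attains its norm $e_t$ with alternating signs on $X(t)$. It is therefore the error of best approximation to $f+tx^n$.

(d) *The peaks.* Let $T$ consist of those $t\in(0,t_0)$ for which $\operatorname{dist}(t,U_k)\ge k^{-2}2^{-k}$ for all $k\ge k_0$. Its measure is at least $t_0(1-3\sum_{k\ge k_0}k^{-2})>0$. Fix $t\in T$. Then $\beta(t)=0$, and $\beta$ and $X(\cdot)$ are continuous at $t$.

If $G_t^j(x)=0$, then $\int_s^tP_\tau^j(x)\,d\tau\le0$ for $s$ on both sides of $t$, so $P_t^j(x)=0$. For $j=0,n$ this forces $x=x_j(t)$ by monotonicity. It does so for $j=1$ as well, because $P_t^1$ is strictly convex and has a double zero at $x_1(t)$. For the other $j$ we have $G_t^j(x)\ge|x-x_j^0|$. Hence $M=X(t)$. After removing a null set from $T$, Theorem 4 shows that $x_1=x_1(t)$ is of type 3 and all other extremal points are of type 2.

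Every $x\ne x_1$ near $x_1$ equals $x_1(s)$ for some $s$ near $t$. Put $h=|s-t|$ and $u=|x-x_1|$. The interval between $s$ and $t$ contains a whole gap of $U_\nu$, with $\nu$ as in (b). Hence
$$ch\log^{-6}(1/h)\le u\le h.$$
This interval meets $U_k$ only if $k^{-2}2^{-k}\le h$, so $\beta\le2h$ on it. Using $G_s^1(x)=0$ and (11), we obtain
$$D(x)=\int_s^tP_\tau^1(x)\,d\tau\le Ch^2u\le Cu^3\log^{12}(1/u).\tag{12}$$

(e) *The iterates.* Let $\chi\in\Pi$ be the polynomial part of the solution of (1) on $X(t)$, with $D(y_1)$ replaced by $1$ and the other $D(y_j)$ by $0$. Then $\chi+\sigma_1l_1$ is a multiple of $\psi_t$. Since $\psi_t'(x_1)=0$, we have $\chi'(x_1)=-\sigma_1l_1'(x_1)$. At $X^0$, the differential equation of $T_n$ gives
$$l_1'(x_1^0)=-\frac{x_1^0}{2(1-(x_1^0)^2)},$$
which is nonzero for $n\ge3$. Thus $\gamma=|\chi'(x_1)|/(2\|\chi\|)$ is positive if $k_0$ is large.

Suppose that $\varepsilon_k>0$ and $e^*-h_k$ are small, and that
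$$|\delta_k'(x_1)|\ge\gamma\varepsilon_k.\tag{13}$$
The next reference is then close to $X(t)$. Fix $0<\eta<1/6$ and put $u=\varepsilon_k^{1/2+\eta}$. By (12) and (13), at one of the points $x_1\pm u$ the function $\sigma_1(r-\delta_k)$ exceeds its value at $x_1$ by at least $\gamma\varepsilon_ku/4$. At the maximum point $y_1$ the excess is at most $C\varepsilon_k|y_1-x_1|$. Hence $|y_1-x_1|\ge cu$. The types of the peaks and Lemma 1 now give
$$c\varepsilon_k^{3/2+3\eta}\le D(y_1)\le C\varepsilon_k^{3/2},\qquad D(y_j)\le C\varepsilon_k^2\quad(j\ne1).$$
By (1), $\delta_{k+1}=D(y_1)(\chi+o(1))$. So (13) holds again at step $k+1$, and
$$c\varepsilon_k^{3/2+3\eta}\le\varepsilon_{k+1}\le C\varepsilon_k^{3/2}.$$

By (1) again, condition (13) holds for $k=0$ if the initial reference $\{y_j\}$ is close to $X(t)$ and $\max_{j\ne1}D(y_j)<\theta D(y_1)$ for a sufficiently small fixed $\theta>0$. These references form a nonempty open set. From any of them the estimates hold for all $k$ with one fixed $\eta$, and hence for all large $k$ with any smaller $\eta$. Letting $\eta\to0$ completes the proof. □
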